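# Optimal Adaptive Policies When the Best Mean Is Known: An Entropy Replaces the Logarithm of the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential sampling from $m$ populations of a one-parameter exponential family. The means lie in a compact interval whose upper end is known and is attained by $k<m$ of the populations. The coefficient of $\log n$ in the Burnetas–Katehakis bound is then zero, and the total regret can be finite. Let $M$ be the coefficient that the same populations would have without the known upper end. Let $H$ be the entropy of the shares of $M$ contributed by the dyadic ranges of gaps. We prove the following. (i) For fixed $k$, the least total regret, averaged over the labelings of the populations, is of order $M(1+H)$. It equals $(1+o(1))MH/(k+1)$ as $H\to\infty$, uniformly in $m$ and in the gaps. The lower bound holds for every policy, even one that is told all the means and lacks only the labels. (ii) For each $\varepsilon>0$, a single policy that does not know the gaps or $k$ has total regret at most $(1+\varepsilon)MH/(k+1)$, plus terms of order $M/(k+1)$ and $\Delta^{-1}\log\log\Delta^{-1}$, where $\Delta$ is the smallest positive gap. (iii) The last term cannot be removed. We find its sharp constant when exactly one population is inferior.

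## 1. INTRODUCTION

Suppose that in each period one of $m$ populations is sampled, with the aim of maximizing the expected sum of the outcomes. Let $\mu^*$ be the largest mean and $\Delta_a$ the amount by which the mean of population $a$ falls short of it. Lai and Robbins [13] and Burnetas and Katehakis [3] showed that a uniformly fast convergent policy has $n$-period regret at least $(M+o(1))\log n$. Here $M=\sum_a\Delta_a/K_a$, where $K_a$ is the least information needed to rule out that the inferior population $a$ is the best. They also gave policies that attain this bound under suitable conditions. Ramdas [16] has recently characterized the reward classes with positive information on which it is attainable.

The optimality criterion of [3] applies only where the coefficient of $\log n$ is positive. Remark 6(c) of that paper notes that, where the coefficient vanishes, the bound $o(\log n)$ need not be the last word. Its Condition A1 excludes its own Example 1, in which the best mean equals the largest mean available to a competitor. The basic instance of this situation is that all means lie below a known ceiling $\mu^*$, which is attained. We ask what takes the place of $M\log n$ there.

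Bounded regret is possible when $\mu^*$ is known, as Lai and Robbins showed in [11]; see also [12]. Bubeck, Perchet and Rigollet [2] singled out the exact dependence of this regret on the parameters as a main open problem. They found the order $1/\Delta$ for two populations with a known gap, and gave upper bounds with logarithmic factors for more populations. Lattimore and Munos [14] observed that the logarithmic lower bound stated in [2, Theorem 8] fails, and obtained an iterated-logarithm upper bound in an example with two populations. Garivier, Ménard and Stoltz [8] obtained total regret of order $\sum_a\Delta_a^{-1}\log(1/\Delta_a)$ for small gaps, using only the knowledge of $\mu^*$. To our knowledge, the optimal order for general gaps has remained open, even when the means are known up to their labels.

We obtain the following results, for one-parameter exponential families with a compact range of means.

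(a) For a fixed number $k$ of optimal populations, the least regret averaged over labelings is of order $M(1+H)$. Here $H$ is the entropy of the distribution of $M$ over the dyadic ranges of gaps. For large $H$ this regret is asymptotic to $MH/(k+1)$, so that $H/(k+1)$ takes the place of $\log n$.

(b) A single policy attains this value up to a factor $1+\varepsilon$ and two additive terms, one of which involves only the smallest gap. We show that this term is unavoidable.

(c) The entropy can be as large as $\log\log m$. Hence no policy has regret $O(\sum_a1/\Delta_a)$ uniformly in $m$.

(d) The policy in (b) can be modified so that it also attains the bound of [3] whenever the ceiling is not reached.

An entropy of the gaps first appeared in best-arm identification, in the conjecture of Chen and Li [5]; see also [6]. Aronow, Kallus and Lopatto [1] recently proved that conjecture. Their result concerns sample size, has weights $\Delta_a^{-2}$, and holds up to universal constants for procedures that are correct on all Gaussian instances with a unique best arm. Our policies carry no obligation outside the relabelings of one instance. Such a policy might discover, by counting, that it has discarded an optimal population. The main step of our lower bound shows that this does not help.

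We borrow several tools. The change of measure over separate time scales goes back to Farrell [7], and the mixture tests are those of Robbins [17]. Testing one population at a time is standard in search problems [10]. The way our policy learns its mixture is modeled on sequential universal coding [9]. Arguments that use symmetry in the labels, like that of Proposition 1(a), appear in [8, 18].

## 2. THE MODEL WITH A KNOWN BEST MEAN

### 2.1. Populations and Policies

We record each reward $Y$ through its shortfall $X=\mu^*-Y$. Let $P_0$ be a nondegenerate law with mean zero. For $z\in[0,1]$, let $P_z$ be the law with mean $z$ and density
$$f_z(x)=\exp\{\xi(z)x-\psi(\xi(z))\}$$
with respect to $P_0$. We assume that $\psi$ is finite in a neighborhood of $[0,\xi(1)]$. After a change of units, this covers any regular one-parameter exponential family on a compact interval of interior means. We also write $P_z$ and $E_z$ for an i.i.d. sequence $X_1,X_2,\dots$ with this law, and we put $S_s=X_1+\dots+X_s$.

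The shortfalls of population $a$ are i.i.d. with law $P_{\Delta_a}$, independently across populations. The parameter $\theta=(\Delta_1,\dots,\Delta_m)$ belongs to
$$\Theta_0=\{\theta\in[0,1]^m:\ \min_a\Delta_a=0\}.$$
A policy is a possibly randomized rule that selects the next population from the past observations. The number of observations taken from population $a$ in the first $n$ periods is $T_n(a)$.

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on the family, unless subscripts or the text indicate more. Let $I(z,z')$ be the Kullback–Leibler divergence of $P_z$ from $P_{z'}$. The function $\xi$ is Lipschitz, the variances are bounded, and the following standard relations hold:
$$c(z-z')^2\le I(z,z')\le C(z-z')^2,\tag{2.1}$$
$$\log\frac{f_z(x)}{f_{z'}(x)}=(\xi(z)-\xi(z'))(x-z')-I(z',z),\tag{2.2}$$
$$P_z\Big(\sup_{s'\ge s}|S_{s'}/s'-z|>x\Big)\le2e^{-csx^2},\qquad 0<x\le1.\tag{2.3}$$
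The last is the maximal form of Chernoff's inequality.

### 2.2. Unobservable Quantities

Let $O=\{a:\Delta_a=0\}$ and $k=|O|$. We assume $k<m$ and call the populations outside $O$ *inferior*. The smallest positive gap is $\Delta_{\min}$. We use the following notation.

1. $K(z)=I(z,0)$ and $w(z)=z/K(z)$, so that $c/z\le w(z)\le C/z$. The *weight* of an inferior population is $w_a=w(\Delta_a)$.
2. *Band* $j\ge0$ is the interval $(2^{-j-1},2^{-j}]$. We write $j(a)$ for the band containing $\Delta_a$.
3. $M_j=\sum_{a:\,j(a)=j}w_a$ and $M=\sum_jM_j$.
4. $H=\sum_j(M_j/M)\log(M/M_j)$, the sum being over the nonempty bands.

In the product model $[0,1]^m$, the coefficient of [3] is zero at every $\theta\in\Theta_0$. The number $M$ is the value it would have if means above $\mu^*$ were allowed.

### 2.3. Optimality Criteria

The regret of a policy $\pi$ is $R^\pi_n(\theta)=\sum_a\Delta_aE^\pi_\theta T_n(a)$. It increases to the *total regret* $R^\pi_\infty(\theta)$. A policy that guesses an optimal label has regret zero, so we compare policies through the average $\bar R^\pi_n(\theta)$ of the regret over the $m!$ relabelings of $\theta$. For a policy that begins with a random relabeling, $\bar R_n^\pi=R_n^\pi$. Our benchmark is
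$$R_n^*(\theta)=\inf_\pi\bar R_n^\pi(\theta),\qquad n\le\infty.$$
The policy in this infimum may depend on $n$ and on $\theta$.

## 3. THE MAIN THEOREM

We first describe the policies. A *search policy with level* $\varepsilon$ puts the populations in a uniformly random order and tests them one at a time, cycling through this order. Each test takes new observations $X_1,X_2,\dots$ from one population. It uses a subprobability density $g$ on $(0,1]$, which may depend on the earlier tests, and it ends at
$$\tau=\inf\Big\{s\ge1:\ \int_0^1\prod_{i\le s}f_z(X_i)\,g(z)\,dz\ge\frac1\varepsilon\Big\}.\tag{3.1}$$
If $\tau=\infty$, the population is sampled forever. Otherwise the policy records the *estimate* $\hat z=\min(1,S_\tau/\tau)$ and starts the next test.

We use two choices of $g$. A *fixed-code* policy is given by a probability vector $(q_j)$. Its density $g$ is the mixture, with weights $q_j$, of the uniform densities on $(2^{-j-2},2^{-j}]$.

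For the *learning* policy, let $\hat z_1\le\dots\le\hat z_l$ be the estimates recorded so far. Let $u_i$ be the uniform density on $(0,\min(4\hat z_i,1)]$, and take
$$g(z)=\frac1{2z(1-\log z)^2}+\frac12\sum_{r=1}^l\frac1{r(r+1)}\,\frac{\sum_{i=r}^l\hat z_i^{-1}u_i(z)}{\sum_{i=r}^l\hat z_i^{-1}}.\tag{3.2}$$

*Remark 1.* The ratio in (3.2) gives each range of gaps a mass roughly proportional to its share of the weight seen so far. Omitting the $r-1$ smallest estimates protects the policy against estimates produced by mistakenly ended tests of optimal populations.

**THEOREM 1.** *In the model of Section 2, the following hold.*

(1) *For every $k\ge1$ and $\varepsilon>0$ there is $C=C_{k,\varepsilon}$ with the following property. For every $m>k$, every $\theta\in\Theta_0$ with exactly $k$ optimal populations, and every $n\ge CM(1+H)/\Delta_{\min}$, including $n=\infty$,*
$$\Big|R_n^*(\theta)-\frac{MH}{k+1}\Big|\le\varepsilon MH+CM\qquad\text{and}\qquad R_n^*(\theta)\ge\frac MC.\tag{3.3}$$
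*In particular, $c_kM(1+H)\le R^*_\infty(\theta)\le C_kM(1+H)$.*

(2) *For every $\varepsilon>0$, the learning policy $\pi^0$ with a sufficiently small level satisfies, for all $m$ and all $\theta\in\Theta_0$ with $k<m$,*
$$R_\infty^{\pi^0}(\theta)\le(1+\varepsilon)\frac{MH}{k+1}+C_\varepsilon\Big(\frac M{k+1}+\frac1{\Delta_{\min}}\log\log\frac{16}{\Delta_{\min}}\Big).\tag{3.4}$$

(3) *Fix $m\ge2$ and let $\theta^z=(0,\dots,0,z)$. Then*
$$\inf_\pi\ \limsup_{z\to0}\ \frac{\bar R_\infty^\pi(\theta^z)}{w(z)\log\log(1/z)}=\frac1m.$$

*Proof.* The proof uses Lemma 1 and Propositions 1 and 2 below. We take $\varepsilon$ small and replace it at the end by a constant multiple.

Proposition 2(a) with $q_j=M_j/M$ gives the upper bound in (1). Proposition 2(b) gives (2).

For the lower bounds in (1), fix a policy and present the populations to it in a uniformly random order. We may assume that $n$ is finite and that $\bar R_n^\pi\le M(1+H)$. By Markov's inequality, inferior populations receive more than half of the observations with probability at most $2M(1+H)/(n\Delta_{\min})$. Since $M\ge c/\Delta_{\min}$, the hypotheses of Proposition 1 hold when the constant in (1) is large. Part (a) of that proposition gives $\bar R^\pi_n\ge c_kM$.

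For $r=0,1,\dots$, let $\mathcal J_r$ be the set of bands with $r\le\log(M/M_j)<r+1$. Let $J_r$ be their number and $\rho_rM$ their total weight. Then $\rho_r\le J_re^{-r}$ and $\sum_rr\rho_r\ge H-1$. Comparison of $(\rho_r)$ with a geometric distribution gives
$$-\sum_r\rho_r\log\rho_r\le\varepsilon\sum_rr\rho_r-\log(1-e^{-\varepsilon}).$$
Consequently
$$\sum_r\rho_r\log J_r\ge(1-\varepsilon)H-C_\varepsilon.$$
The terms with $J_r<J_0$, where $J_0$ is as in Proposition 1(b), add up to at most $\log J_0$. Apply Proposition 1(b) to each of the other sets $\mathcal J_r$. These sets are disjoint, so
$$\bar R_n^\pi\ge\Big(\frac1{k+1}-C_k\varepsilon\Big)M\big((1-\varepsilon)H-C_{k,\varepsilon}\big).$$
This proves (1).

For the upper bound in (3), use Proposition 2(a) with $q_j$ proportional to $(j+1)^{-1-\varepsilon}$. For the lower bound, fix a policy. Let $\tau_a=T_\infty(a)$, regarded as a randomized stopping time for the sequence of population $a$ when all other populations have gap zero. When all gaps are zero, some population is sampled infinitely often. Hence $\sum_aP_0(\tau_a=\infty)\ge1$.

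Take $\varepsilon<1/m$ and apply Lemma 1 to each $\tau_a$, with the bands $J,\dots,2J-1$. For large $J$, some band satisfies its conclusion for all $m$ stopping times. For $z$ in that band,
$$\bar R_\infty^\pi(\theta^z)=\frac zm\sum_aE_z\tau_a\ge\frac{(1-\varepsilon)(1-m\varepsilon)}m\,w(z)\log J.$$
Since $\log\log(1/z)=\log J+O(1)$, part (3) follows. ∎

*Remark 2.* (a) Part (1) assumes no convergence property of the policy. Its lower bound therefore applies, at the stated finite horizons, to every policy for the usual problem in which $\mu^*$ is unknown. We do not claim that its constants are uniform in $k$.

(b) At $\theta^z$ we have $H=0$, so $R_\infty^*(\theta^z)$ is of order $1/z$. Part (3) thus shows that the last term of (3.4) cannot be omitted for any single policy. It does not say that this term must be paid at every $\theta$.

The following lemma says that a stopping rule can react quickly to only a small fraction of the bands.

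**LEMMA 1.** *Let $0<\varepsilon<1/2$, let $\mathcal J$ be a set of $J$ bands, and put*
$$t(z)=(1-\varepsilon)\log J/K(z).$$
*Let $\tau\le\infty$ be a stopping time for $X_1,X_2,\dots$, possibly randomized by an independent variable whose law does not depend on $z$. If $J$ exceeds a constant depending only on $\varepsilon$ and the family, then all but at most $\varepsilon J$ of the bands in $\mathcal J$ satisfy*
$$P_z(\tau\le t(z))\le P_0(\tau\le z^{-2})+\varepsilon\quad\text{for every }z\text{ in the band.}\tag{3.5}$$

*Proof.* Put $s_j=c\varepsilon^24^j$ and $s_j'=C4^j\log J$. Choose the constants so that, for $z$ in band $j$, we have $s_j\le z^{-2}$, $s_jK(z)\le\varepsilon^2/2$ and $t(z)\le s'_j$. Pinsker's inequality gives
$$P_z(\tau\le s_j)\le P_0(\tau\le z^{-2})+\varepsilon/2.$$

Under $P_z$, the random walk $\sum_{i\le s}\log f_z(X_i)$ has steps with mean $K(z)$ and variance at most $CK(z)$. By Kolmogorov's inequality, it exceeds $(1-\varepsilon/2)\log J$ by time $t(z)$ with probability at most $C/(\varepsilon^2\log J)$. A change of measure at time $\tau$ therefore gives
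$$P_z(s_j<\tau\le t(z))\le\frac C{\varepsilon^2\log J}+J^{1-\varepsilon/2}P_0(s_j<\tau\le s_j').\tag{3.6}$$

Each integer lies in at most $C_\varepsilon\log\log J$ of the intervals $(s_j,s_j']$. So the last probability in (3.6) exceeds $J^{-1+\varepsilon/4}$ for at most $C_\varepsilon J^{1-\varepsilon/4}\log\log J$ bands. For large $J$ this number is at most $\varepsilon J$, and for all other bands (3.6) is at most $\varepsilon/2$. ∎

In the next proposition the populations are assigned to $m$ positions in uniformly random order, and the policy selects positions. We write $T_a$ for the number of observations from population $a$ by time $n$. The *cost* of a set of populations is the sum of $\Delta_aT_a$ over that set.

**PROPOSITION 1.** *Fix $k\ge1$ and $0<\varepsilon<1/10$. Suppose that $4k/\Delta_{\min}^2\le n<\infty$ and*
$$P\Big(\sum_{a\in O}T_a<n/2\Big)\le\varepsilon.\tag{3.7}$$

(a) *Every inferior population satisfies $\Delta_aET_a\ge c_kw_a$.*

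(b) *There is $J_0=J_0(k,\varepsilon)$ with the following property. Let $\mathcal J$ be a set of $J\ge J_0$ nonempty bands whose weights $M_j$ are within a factor $e$ of one another. Let $M_{\mathcal J}$ be their total weight and $D$ the cost of their populations. Then*
$$ED\ge\Big(\frac1{k+1}-C_k\varepsilon\Big)M_{\mathcal J}\log J.$$

*Proof.* (a) Let $s=\lceil c_k/\Delta_a^2\rceil$. Choose $c_k\le1$ so small that the laws of $s-1$ observations under $P_{\Delta_a}$ and under $P_0$ are within $1/(8(k+1))$ in total variation.

Consider two events. The first is that some member of $O\cup\{a\}$ is selected $s$ times by time $n$. The second is that $a$ is the first member for which this happens. Both depend on population $a$ only through its first $s-1$ observations.

Since $s\le n/(2k)$, the first event has probability at least $1/2$ by (3.7). Its probability is at least $7/16$ if $\Delta_a$ is changed to zero. After this change, symmetry shows that the second event has probability at least $7/(16(k+1))$. Changing back gives $P(T_a\ge s)\ge1/(4(k+1))$, which proves (a).

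(b) Constants may now depend on $k$, and we may assume that $\varepsilon$ is below such a constant. The symbol $o(1)$ refers to $J\to\infty$ with $k$ and $\varepsilon$ fixed, uniformly in everything else. Put $A=M_{\mathcal J}\log J$. We may assume $ED\le A$. We shall prove that
$$P(D>B)\ge(1-B/A)^k-C\varepsilon,\qquad0\le B\le A.\tag{3.8}$$
Integration over $B$ then gives (b).

*Step 1: Targets and controls.* Call the $\lceil\varepsilon J\rceil$ bands of $\mathcal J$ with the largest gaps *coarse*, and the $\lceil\varepsilon J\rceil$ bands with the smallest gaps *fine*. The remaining bands of $\mathcal J$, and their populations, are *targets*. Their total weight $M'$ is at least $(1-C\varepsilon)M_{\mathcal J}$.

The number $m_j$ of populations in band $j$ is of order $2^{-j}M_j$. The last band of $\mathcal J$ is nonempty and the weights are comparable. Hence
$$m_j\ge c\,2^{\varepsilon J}\quad\text{for every coarse or target band.}\tag{3.9}$$

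Since $ED\le A$, some coarse band $h$ has expected cost at most $CM_h\log J/\varepsilon$. Put $t=\lceil4^h\log^2J\rceil$. The average of $P(T_a>t)$ over band $h$ is then at most $C/(\varepsilon\log J)$.

Cut band $h$ into $\lceil\log J\rceil$ intervals of equal length. Those containing fewer than $m_h/(2\lceil\log J\rceil)$ populations hold at most half of the band's populations. Among the other intervals there is therefore one whose set of populations $\mathcal C$ satisfies
$$|\mathcal C|\to\infty,\qquad\frac1{|\mathcal C|}\sum_{a\in\mathcal C}P(T_a>t)=o(1).\tag{3.10}$$
We call these populations *controls*. Let $z_*$ be a point of their interval.

*Step 2: A reserve that the policy rarely reaches.* Call the first $t$ observations of a population its *head* and the rest its *tail*. Let $\nu$ be the law of a head under $P_{z_*}$, conditioned on $|S_t-tz_*|\le C\sqrt t$. Here $C$ is chosen so that this event has probability at least $1/2$.

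By (2.1) and (2.2), the law of a head under $P_z$ dominates the measure
$$\tfrac12\exp\{-C(1+t(z-z_*)^2)\}\,\nu.$$
So the head of population $a$ has a law dominating $2p_a\nu$, where:

- $p_a$ is a constant $p_0\in(0,1/4]$ for controls;
- $p_a=p:=\exp(-C\log^2J)$ for targets;
- $p_a=0$ for all other populations.

Independently, declare each inferior population *reserved* with probability $p_a$, *queued* with probability $p_a$, and *free* otherwise. Reserved and queued populations are called *pooled*, and their heads have law $\nu$. A free population has a head drawn from the normalized remainder of its law. All tails have their original laws. This construction preserves the law of each sequence.

Given the pooled set, the heads at the pooled positions carry no information about which pooled population occupies which position. We may therefore defer this assignment. When the policy first requests observation $t+1$ at a pooled position, we assign to it the next population from a uniformly random ordering of the pooled set. We may generate this ordering by listing the queued populations in random order, followed by the reserved ones in random order. The result is uniform because each pooled population is queued with probability $1/2$, independently.

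Let $F$ and $Q$ be the sets of free and queued inferior populations. Until it first requests a reserved tail, the process is an instance of the following experiment.

*Experiment $\mathcal E(F,Q;X^1,\dots,X^k)$.* The free sequences of $F$ and the extra sequences $X^1,\dots,X^k$ are placed at random positions. All remaining positions receive independent heads with law $\nu$. Tails for these positions are supplied on request by the members of $Q$, in random order. The experiment ends at time $n$. It *halts* earlier if a further tail is requested after $Q$ is exhausted.

We write $\mathcal E(F,Q)$ for the same experiment, still with $m$ positions, but with no extra sequences.

The actual process corresponds to extra sequences with law $P_0$. If it halts, then every queued control has $T_a>t$. With probability $1-o(1)$ there are at least $p_0|\mathcal C|/2$ queued controls. By (3.10) and Markov's inequality,$$P(\text{the actual process halts})=o(1).\tag{3.11}$$

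*Step 3: Releasing $k$ reserved targets is undetectable.* Call $(F,Q)$ *regular* if, in every target band $j$, the reserved weight and the free weight are within a factor $1\pm1/J$ of $pM_j$ and $(1-2p)M_j$, respectively. By (3.9) and Chebyshev's inequality, the probability of irregularity is at most $CJ^32^{-\varepsilon J}/p=o(1)$.

Compare two random triples.

(i) Draw $(F,Q)$. Draw $b_1,\dots,b_k$ independently from the reserved targets, with probabilities proportional to their weights. Return $(F\cup\{b_1,\dots,b_k\},Q,b)$.

(ii) Draw $(F,Q)$. Draw $b_1,\dots,b_k$ in the same way from the free targets. Return $(F,Q,b)$.

Either procedure returns a dummy value if its set of targets is empty. In (i), with probability $1-o(1)$, the pair $(F,Q)$ is regular and the $b_i$ are distinct. For any such outcome, its probability under (ii) divided by its probability under (i) is
$$\Big(\frac{1-2p}p\cdot\frac{W_{\rm res}}{W_{\rm free}+\sum_iw_{b_i}}\Big)^k=1+o(1).$$
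Here $W_{\rm res}=(1+o(1))pM'$ and $W_{\rm free}=(1+o(1))(1-2p)M'$ are the reserved and free target weights before the release. Thus the two triples are within $o(1)$ in total variation.

*Step 4: A budget limits the number of long samples.* Let $t(\cdot)$ be as in Lemma 1, and call a free target $b$ *deep* if it receives more than $t(\Delta_b)$ observations. A deep target costs at least $(1-\varepsilon)w_b\log J$. Put
$$B'=B+k\max_{b\text{ a target}}w_b\log J.$$
By (3.9), $B'=B+o(A)$.

Run $\mathcal E(F,Q)$, and stop it as soon as the cost of its free targets exceeds $B'$. The deep targets then have total weight at most $(B'+1)/((1-\varepsilon)\log J)$. For regular $(F,Q)$, this is a fraction at most $B/A+C\varepsilon$ of the free target weight. So, for the triple (ii), none of the $b_i$ is deep with probability at least $(1-B/A)^k-C\varepsilon$. By Step 3 the same holds, with a larger $C$, for the triple (i) and the experiment $\mathcal E(F\cup\{b_1,\dots,b_k\},Q)$.

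Now run $\mathcal E(F,Q;X^1,\dots,X^k)$, and stop it as soon as the cost of the targets in $F$ exceeds $B$. Let $\tau_i$ be the number of observations taken from $X^i$.

Suppose first that the $b_i$ are distinct and that $X^i$ is the free sequence of $b_i$. This experiment then differs from $\mathcal E(F\cup\{b_1,\dots,b_k\},Q)$ only in its stopping rule. Just before the count of some $X^i$ first exceeds $t(\Delta_{b_i})$, the cost including the $b_i$ is at most $B'$. So if some $\tau_i$ exceeds $t(\Delta_{b_i})$, then some $b_i$ is deep in the experiment with budget $B'$.

The free law of $b_i$ is within $2p$ of $P_{\Delta_{b_i}}$ in total variation. Hence, with $b$ drawn as in (i) and independent sequences $X^i\sim P_{\Delta_{b_i}}$,
$$P\big(\tau_i\le t(\Delta_{b_i})\text{ for all }i\big)\ge(1-B/A)^k-C\varepsilon.\tag{3.12}$$

*Step 5: Making the extra sequences optimal.* Fix a regular $(F,Q)$. For $0\le i\le k$, give $X^1,\dots,X^i$ the law $P_0$, and keep the other sequences as in (3.12). Let $\beta_i$ be the resulting probability of the event
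$$\tau_l<n/(2k)\ \text{ for }l\le i,\qquad\tau_l\le t(\Delta_{b_l})\ \text{ for }l>i.$$

To compare $\beta_{i-1}$ with $\beta_i$, condition on $b_{i+1},\dots,b_k$. Let $\tau=\tau_i$ if the displayed conditions hold for all $l\ne i$, and let $\tau=\infty$ otherwise. This is a randomized stopping time for $X^i$: on $\{\tau_i\le s\}$ the whole experiment is determined by $X^i_1,\dots,X^i_s$ and variables independent of $X^i$. Its definition does not involve $b_i$.

By regularity, $b_i$ falls in one of the exceptional bands of Lemma 1 with probability at most $C\varepsilon$. Also $\Delta_{b_i}^{-2}<n/(2k)$. Hence (3.5) gives $\beta_{i-1}\le\beta_i+C\varepsilon$.

Average over $(F,Q)$ and use (3.12). When all extra sequences have law $P_0$, the event that every $\tau_i$ is less than $n/(2k)$ has probability at least $(1-B/A)^k-C\varepsilon$. On this event, either the actual process halts, or $D>B$, or $\sum_{a\in O}T_a<n/2$. Now (3.7) and (3.11) give (3.8). ∎

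For the upper bounds we need three properties of a single test.

**LEMMA 2.** *Let the level $\varepsilon$ be smaller than a constant depending only on the family. For $\Delta\in(0,1]$, put $\Gamma=\int_{(1-\varepsilon)\Delta}^\Delta g(z)\,dz$. The test* (3.1) *has the following properties, where $\Gamma>0$ is assumed in* (b) *and* (c).

(a) $P_0(\tau<\infty)\le\varepsilon$.

(b) $\Delta E_\Delta\tau\le(1+C\varepsilon)\,w(\Delta)\,(\log(1/\Gamma)+C_\varepsilon)$.

(c) $E_\Delta(1/\hat z)\le C/\Delta$ *and* $P_\Delta(\Delta/2\le\hat z\le3\Delta/2)\ge1/2$.

*Proof.* Part (a) is the maximal inequality for a nonnegative martingale.

(b) Let $Z_i$ be the average of $\log f_z(X_i)$ over $z\in[(1-\varepsilon)\Delta,\Delta]$ with density $g/\Gamma$. By Jensen's inequality, the logarithm of the integral in (3.1) is at least $\log\Gamma+\sum_{i\le s}Z_i$. Since $E_\Delta\log f_z(X)=K(\Delta)-I(\Delta,z)$, relations (2.1) and (2.2) give
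$$E_\Delta Z_1\ge(1-C\varepsilon^2)K(\Delta),\qquad E_\Delta Z_1^2\le CK(\Delta).$$
Lorden [15] showed that the expected overshoot of such a walk over any nonnegative level is at most $E(Z_1^+)^2/EZ_1$. This is at most $C$ here. Wald's identity at the level $\log(1/(\varepsilon\Gamma))$ proves (b).

(c) When the test ends, $\sup_z\prod_{i\le\tau}f_z(X_i)\ge e$. This forces $S_\tau>0$. If $\hat z<1$, the supremum equals $e^{\tau K(\hat z)}$. In all cases, therefore, $1/\hat z\le C\sqrt\tau$.

Let $\sigma$ be the last $s$ with $|S_s/s-\Delta|>\Delta/2$, or zero if there is none. By (2.3), $P_\Delta(\sigma\ge s)\le2e^{-cs\Delta^2}$. If $\tau>\sigma$, then $\hat z\in[\Delta/2,3\Delta/2]$. Hence $1/\hat z\le2/\Delta+C\sqrt\sigma$, which gives the first claim.

Choose $s=\lceil C/\Delta^2\rceil$ so that $P_\Delta(\sigma\ge s)\le1/4$. The information inequality for the event $\{\tau<s\}$, together with (a), gives
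$$P_\Delta(\tau<s)\log(1/\varepsilon)-\log2\le(s-1)K(\Delta)\le C.$$
For small $\varepsilon$ this probability is at most $1/4$. So $P_\Delta(\tau>\sigma)\ge1/2$. ∎

**PROPOSITION 2.** *Let the level $\varepsilon$ be sufficiently small, and let $\theta\in\Theta_0$ have $k<m$ optimal populations.*

(a) *A fixed-code policy has total regret at most*
$$\frac{1+C\varepsilon}{k+1}\sum_{a\notin O}w_a\big(\log(1/q_{j(a)})+C_\varepsilon\big).$$

(b) *The learning policy satisfies* (3.4) *with $1+C\varepsilon$ in place of $1+\varepsilon$.*

*Proof.* The random order determines an infinite schedule of tests. Let $\gamma_i$ be the number of tests of optimal populations scheduled before test $i$. Given the order, Lemma 2(a) shows that test $i$ takes place with probability at most $\varepsilon^{\gamma_i}$.

Let $v_\gamma(a)$ be the number of scheduled tests of the inferior population $a$ with $\gamma_i\le\gamma$. The number of optimal populations preceding $a$ in the order is uniform on $\{0,\dots,k\}$, and each cycle adds $k$ to $\gamma_i$. Therefore
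$$Ev_0(a)=\frac1{k+1},\qquad Ev_\gamma(a)\le\frac{2(\gamma+1)}{k+1}.\tag{3.13}$$

(a) By (3.13), the expected number of tests of $a$ is at most $(1+C\varepsilon)/(k+1)$. In each of them $\Gamma\ge\varepsilon q_{j(a)}/2$. Apply Lemma 2(b).

(b) Condition on the order. Let $\tilde E$ refer to the process in which each test of an optimal population is conditioned, given its past, to end. Tests of inferior populations keep their conditional laws. For every nonnegative function $U$ of the first $i-1$ tests,
$$E[U;\ \text{test }i\text{ takes place}]\le\varepsilon^{\gamma_i}\tilde EU.\tag{3.14}$$

Consider a test $i$ of an inferior population with gap $\Delta$, weight $w^{(i)}$ and band $j$. Let $V$ be the sum of $1/\hat z$ over the earlier tests of inferior populations. Let $d$ be the number of those tests in band $j$. Let $N$ count the tests among these $d$ whose estimate was between $1/2$ and $3/2$ times the gap being tested. By Lemma 2(c), $N$ stochastically dominates a binomial variable with parameters $d$ and $1/2$.

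The first term of (3.2) gives $\Gamma\ge c\varepsilon(j+2)^{-2}$.

Suppose that $N\ge1$. In (3.2), choose $r-1$ to be the number of estimates that are strictly smaller than every estimate from an inferior population. Then $r\le\gamma_i+1$, all estimates from inferior populations are retained, and the denominator is at most $(\gamma_i+1)V$. Each of the $N$ accurate estimates lies in $[\Delta/4,3\Delta]$. It therefore contributes at least $\varepsilon/(36\Delta)$ to the integral of the numerator over $[(1-\varepsilon)\Delta,\Delta]$. Thus
$$\Gamma\ge\frac{c\,\varepsilon N}{(\gamma_i+1)^3\Delta V}.$$
Whether or not $N=0$, we obtain
$$\log\frac1\Gamma\le C_\varepsilon+3\log(\gamma_i+1)+\log\frac{1+\Delta V}{1+N}+2\log(j+2)\,\mathbf 1\{N=0\}.\tag{3.15}$$

Let $W^{(i)}$ be the total weight of the inferior tests among the first $i$, and let $W_j^{(i)}$ be the part in band $j$. Lemma 2(c) gives
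$$\tilde E(1+\Delta V)\le C\Delta W^{(i)},\qquad\tilde E\frac1{1+N}\le\frac2{d+1}\le\frac C{\Delta W_j^{(i)}}.$$
Jensen's inequality applied to (3.15) now yields
$$\tilde E\log\frac1\Gamma\le C_\varepsilon+3\log(\gamma_i+1)+\log\frac{W^{(i)}}{W_j^{(i)}}+2^{1-d}\log(j+2).\tag{3.16}$$

By Lemma 2(b) and (3.14), it remains to multiply (3.16), with a larger $C_\varepsilon$, by $(1+C\varepsilon)\varepsilon^{\gamma_i}w^{(i)}$, to sum over the inferior tests, and to average over the order.

By (3.13), the first two terms contribute at most $C_\varepsilon M/(k+1)$.

In each band, $d$ runs through $0,1,2,\dots$. So the last term contributes at most
$$C\sum_{j:\,M_j>0}2^j\log(j+2)\le\frac C{\Delta_{\min}}\log\log\frac{16}{\Delta_{\min}}.$$

For the third term, put $\Phi(x)=\sum_jx_j\log(|x|/x_j)$ for nonnegative vectors $x$, where $|x|=\sum_jx_j$. This function is concave, homogeneous of degree one, and nondecreasing in each coordinate. Its partial derivatives are $\log(|x|/x_j)$. By concavity, $w^{(i)}\log(W^{(i)}/W_j^{(i)})$ is at most the increase of $\Phi$ when test $i$ is added to the vector of band weights.

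The sum over the tests with $\gamma_i\le\gamma$ is therefore at most $\Phi(x^\gamma)$, where $x_j^\gamma=\sum_{a:\,j(a)=j}w_av_\gamma(a)$. Since $\Phi((M_j)_j)=MH$, Jensen's inequality and (3.13) give
$$\sum_{\gamma\ge0}\varepsilon^\gamma E\Phi(x^\gamma)\le\frac{MH}{k+1}\Big(1+\sum_{\gamma\ge1}2(\gamma+1)\varepsilon^\gamma\Big)\le(1+C\varepsilon)\frac{MH}{k+1}.$$
Adding the three contributions proves (b). ∎

## 4. APPLICATIONS OF THEOREM 1

### 4.1. Normal and Bernoulli Populations

For normal populations with unit variance and gaps in $[0,1]$, we have $w_a=2/\Delta_a$. With a unique best population, Theorem 1(1) reads
$$R_\infty^*(\theta)=(1+o(1))\sum_{a\notin O}\frac1{\Delta_a}\log\frac M{M_{j(a)}}\qquad\text{as }H\to\infty.$$
For two such populations, part (3) shows that the infimum over policies of
$$\limsup_{\Delta\to0}\frac{\Delta\,\bar R_\infty^\pi(0,\Delta)}{\log\log(1/\Delta)}$$
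equals one. This gives the rate and the constant for the problem considered in [2].

For Bernoulli populations with success probabilities in $[\mu_0,\mu^*]\subset(0,1)$, Theorem 1 applies after a change of units. The weight of a population with mean $\mu_a$ is $(\mu^*-\mu_a)/\mathrm{kl}(\mu_a,\mu^*)$, where $\mathrm{kl}$ is the Bernoulli divergence.

### 4.2. Many Populations

**COROLLARY 1.** *For fixed $k$, as $m\to\infty$,*
$$\sup_\theta\frac{R_\infty^*(\theta)}{M}=(1+o(1))\frac{\log\log m}{k+1},$$
*where the supremum is over the $\theta\in\Theta_0$ with exactly $k$ optimal populations.*

*Proof.* By (3.3), it suffices to show that $\sup_\theta H=\log\log m+O(1)$.

A band at distance $d$ from the band of $\Delta_{\min}$ has share $M_j/M\le Cm2^{-d}$. For $d>2\log_2m$ this is at most $C2^{-d/2}$, so these bands contribute $O(1)$ to $H$. There are at most $2\log_2m+1$ other bands, and they contribute at most $\log\log m+O(1)$.

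Conversely, let $J=\lfloor\log_2(m-k+1)\rfloor-1$. For $0\le j\le J$, give $2^{J-j}$ populations the gap $2^{-j}$. Give the remaining inferior populations the gap $1$. The $J+1$ bands then have comparable weights, so $H=\log J+O(1)$. ∎

### 4.3. A Ceiling That Need Not Be Attained

We return to the product parameter space $[0,1]^m$. Let $z_a$ be the mean shortfall of population $a$ from the ceiling, and let $z_0=\min_az_a$. Regret is measured against the best population. If $z_0>0$, the lower bound of [3] has the coefficient
$$M_{\rm BK}(\theta)=\sum_{a:\,z_a>z_0}\frac{z_a-z_0}{I(z_a,z_0)}.$$

**COROLLARY 2.** *For every $\varepsilon>0$ there is one policy that satisfies* (3.4) *on $\Theta_0$ and has regret $M_{\rm BK}(\theta)\log n+o(\log n)$ at every other point of $[0,1]^m$.*

*Proof.* We use the kl-UCB policy of [4, Theorem 1]. In a regular one-parameter exponential family, it takes on average at most $\log n/I(z_a,z_0)+O(\sqrt{\log n})$ observations from an inferior population. On a compact range of interior means, the explicit bound in that theorem is at most $C\log n/(z_a-z_0)^2$ for all $n\ge3$.

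Run the learning policy with a small level $\eta$. After its $l$th complete cycle, insert $\lceil e^{l^2}\rceil$ periods of a single copy of kl-UCB. This copy keeps its own clock and its own observations.

On $\Theta_0$, cycle $l$ is completed with probability at most $\eta^{kl}$, independently of the inserted periods. These periods therefore add at most
$$C\sum_{l\ge1}\eta^{kl}l^2M\le\frac{CM}{k+1}$$
to the total regret, and (3.4) is preserved.

Off $\Theta_0$, Lemma 2(b) and the first term of (3.2) bound the conditional expected length of every test by a constant depending on $\theta$ and $\eta$. At most $2+\sqrt{\log n}$ cycles begin by time $n$. So the tests contribute $O(\sqrt{\log n})$ to the regret, and kl-UCB contributes at most $M_{\rm BK}(\theta)\log n+o(\log n)$. The policy is thus uniformly fast convergent, and the reverse inequality follows from [3, Theorem 1(1)]. ∎

## REFERENCES

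1. P. M. Aronow, N. Kallus, and P. Lopatto, A positive resolution of the gap-entropy conjecture, arXiv:2609.10529, 2026.
2. S. Bubeck, V. Perchet, and P. Rigollet, Bounded regret in stochastic multi-armed bandits, *in* "Conference on Learning Theory," 2013; arXiv:1302.1611.
3. A. N. Burnetas and M. N. Katehakis, Optimal adaptive policies for sequential allocation problems, *Adv. in Appl. Math.* **17** (1996), 122–142.
4. O. Cappé, A. Garivier, O.-A. Maillard, R. Munos, and G. Stoltz, Kullback–Leibler upper confidence bounds for optimal sequential allocation, *Ann. Statist.* **41** (2013), 1516–1541.
5. L. Chen and J. Li, Open problem: Best arm identification: Almost instance-wise optimality and the gap entropy conjecture, *in* "Conference on Learning Theory," 2016.
6. L. Chen, J. Li, and M. Qiao, Towards instance optimal bounds for best arm identification, *in* "Conference on Learning Theory," 2017.
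7. R. H. Farrell, Asymptotic behavior of expected sample size in certain one sided tests, *Ann. Math. Statist.* **35** (1964), 36–72.
8. A. Garivier, P. Ménard, and G. Stoltz, Explore first, exploit next: The true shape of regret in bandit problems, *Math. Oper. Res.* **44** (2019), 377–399.
9. R. E. Krichevsky and V. K. Trofimov, The performance of universal encoding, *IEEE Trans. Inform. Theory* **27** (1981), 199–207.
10. L. Lai, H. V. Poor, Y. Xin, and G. Georgiadis, Quickest search over multiple sequences, *IEEE Trans. Inform. Theory* **57** (2011), 5375–5386.
11. T. L. Lai and H. Robbins, Asymptotically optimal allocation of treatments in sequential experiments, *in* "Design of Experiments: Ranking and Selection" (T. J. Santner and A. C. Tamhane, Eds.), pp. 127–142, Dekker, New York, 1984.
12. T. L. Lai and H. Robbins, Optimal sequential sampling from two populations, *Proc. Natl. Acad. Sci. USA* **81** (1984), 1284–1286.
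13. T. L. Lai and H. Robbins, Asymptotically efficient adaptive allocation rules, *Adv. in Appl. Math.* **6** (1985), 4–22.
14. T. Lattimore and R. Munos, Bounded regret for finite-armed structured bandits, *in* "Advances in Neural Information Processing Systems," Vol. 27, 2014; arXiv:1411.2919.
15. G. Lorden, On excess over the boundary, *Ann. Math. Statist.* **41** (1970), 520–527.
16. A. Ramdas, Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values, arXiv:2612.15875, 2026.
17. H. Robbins, Statistical methods related to the law of the iterated logarithm, *Ann. Math. Statist.* **41** (1970), 1397–1409.
18. M. Simchowitz, K. Jamieson, and B. Recht, The simulator: Understanding adaptive sampling in the moderate-confidence regime, *in* "Conference on Learning Theory," 2017.
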